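# The Exact Smoothness Threshold for Superlinear Convergence of the BFGS Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how smooth the Hessian must be for the BFGS method to converge Q-superlinearly. The line search is either exact or a Wolfe–Powell search that tries the unit step first. Let $\omega$ be a concave modulus of continuity of the Hessian. If
$$\int_{0+}\frac{\omega(r)^3}{r\ln(1/\omega(r))}\,dr<\infty,$$
then every run that converges to a nondegenerate minimizer does so Q-superlinearly, with bounded matrices. If the integral diverges, both conclusions fail for some strongly convex function with modulus $\omega$. Such a function exists in every dimension $n\ge2$ for the Wolfe–Powell search and $n\ge3$ for the exact search. In particular, twice continuous differentiability is not enough, and for $\omega(r)=(\ln 1/r)^{-a}$ the condition is $a>1/3$. The sufficiency proof also covers a combined gradient and quasi-Newton algorithm of Taheri, Mammadov and Seifollahi, provided that it tries the unit step first and that its angle parameter is small enough for the condition number at the minimizer.

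**Keywords:** Unconstrained optimization; BFGS method; Superlinear convergence; Dennis–Moré condition; Modulus of continuity

**AMS Subject Classifications:** 90C53; 65K05

## 1. Introduction

We study quasi-Newton methods for the problem
$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$
where $f\in C^2$, near a minimizer $x^*$ with positive definite Hessian. Write $g=\nabla f$. Iterates converge Q-superlinearly if $\|x_{k+1}-x^*\|/\|x_k-x^*\|\to0$.

For the Newton method, continuity of the Hessian gives this rate. The classical theorems for quasi-Newton methods ask for more. Powell assumed a Lipschitz condition on the Hessian, both for exact line searches [12] and for inexact ones [13]. Broyden, Dennis and Moré [1] and Dennis and Moré [4] used a Hölder condition. Byrd and Nocedal [2] showed that it suffices for the relative errors $\varepsilon_k$ of the secant pairs to be summable. Griewank [8] needed only strict differentiability of the gradient at $x^*$, but obtained R-superlinear convergence, which permits infinitely many slow steps. Recent non-asymptotic superlinear rates rest on a Lipschitz Hessian or on self-concordance [9, 10]. We know of no earlier result that decides whether BFGS is Q-superlinear on every strongly convex $C^2$ function.

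The same issue arises for methods that combine the quasi-Newton direction with the anti-gradient [5, 15, 16]. The superlinear convergence theorem of Taheri, Mammadov and Seifollahi [16, Theorem 5.1] requires, among other things, a Lipschitz Hessian, bounded matrices and the Dennis–Moré condition. The last two are properties of the run. It is natural to ask which property of $f$ implies them.

In this paper we show that, for BFGS, the answer in terms of a modulus of continuity $\omega$ of the Hessian is
$$\int_{0+}\frac{\omega(r)^3}{r\,\ln(1/\omega(r))}\,dr<\infty. \tag{2}$$
For the two step rules of Section 2, this condition is sufficient (Theorem 4.2). It is necessary when $n\ge2$ for the Wolfe–Powell rule and when $n\ge3$ for the exact rule (Theorem 5.1). For $\omega(r)=(\ln 1/r)^{-a}$, the criterion of [2] combined with linear convergence covers $a>1$, whereas (2) means $a>1/3$. With exact line searches, the statements about iterates also hold for the DFP method, by Dixon's theorem [6].

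The cube has a simple source. A secant error of size $\varepsilon$ can raise the potential of [2] by order $\varepsilon^2$; square summability plays a similar role for Broyden's method [11]. However, a quasi-Newton update is driven by the next gradient. If that gradient has a sizeable component in a direction where the matrix is wrong, the next step repairs the matrix. An error can therefore grow only while the gradients nearly avoid it, and it then grows by order $\varepsilon^3$ per step.

We prove the upper bound with a potential that vanishes to fourth order at the true Hessian. It builds on [2] and on Fletcher's observation [7] that, on quadratics, the update moves eigenvalues monotonically towards their correct values. For the lower bound we prescribe the gradients first and construct the function afterwards, as in the nonconvex examples of Powell [14] and Dai [3].

Section 2 states the assumptions and algorithms. Section 3 introduces the potential. Sufficiency is proved in Section 4 and necessity in Section 5. Section 6 concludes.

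## 2. Preliminaries

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(r)>0$ for $r>0$. For large $j$, define $r_j$ by $\omega(r_j)=2^{-j}$, and put $L_j=\ln(r_j/r_{j+1})$. On $[r_{j+1},r_j]$ the integrand in (2) is comparable to $8^{-j}/(jr)$. Hence (2) is equivalent to
$$\sum_j 8^{-j}L_j/j<\infty. \tag{3}$$

We use the following assumptions.

**(AS1)** $f\in C^2$, $g(x^*)=0$, and $A=\nabla^2f(x^*)$ is positive definite.

**(AS2)** $\|\nabla^2f(x)-A\|=O(\omega(\|x-x^*\|))$ as $x\to x^*$.

Put $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. We consider only infinite runs, so $g_k\ne0$. For a positive definite $B$ and $s^Ty>0$, the BFGS update is
$$B_+=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty}. \tag{4}$$

Fix $0<\rho<1/2$ and $\rho<\sigma<1$. The Wolfe–Powell conditions for a step length $\alpha$ along $d_k$ are
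$$f(x_k+\alpha d_k)\le f_k+\rho\alpha g_k^Td_k,\qquad g(x_k+\alpha d_k)^Td_k\ge\sigma g_k^Td_k. \tag{5}$$
Two step rules are considered.

**Rule U.** Take $\alpha_k=1$ if it satisfies (5). Otherwise take any $\alpha_k>0$ satisfying (5).

**Rule E.** Take $\alpha_k>0$ with $f_{k+1}\le f_k$ and $g_{k+1}^Td_k=0$.

Both rules give $s_k^Ty_k>0$.

**Algorithm 1: BFGS**

*Initialization.* Choose $x_0$ and a symmetric positive definite $B_0$.

*Step 1.* Set $d_k=-B_k^{-1}g_k$.

*Step 2.* Find $\alpha_k$ by Rule U or Rule E, and set $x_{k+1}=x_k+\alpha_kd_k$.

*Step 3.* Update $B_k$ by (4) and return to Step 1.

**Algorithm 2: Algorithm CGQN of [16], with its Step 9.2 and Rule U**

Fix $\eta>0$, $\vartheta>1$ and $\delta\in(0,1)$. Proceed as in Algorithm 1 with Rule U, but use the direction
$$d_k=-\frac{(B_k^{-1}+\gamma I)g_k}{1+\gamma},\qquad \gamma=\eta\vartheta^{j}|f_k-f_{k-1}|. \tag{6}$$
Here $j\ge0$ is the least integer for which $\cos\angle(d_k,-g_k)\ge\delta$. For $k=0$, the difference of function values is replaced by $\|g_0\|$.

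Only global convergence is proved for this version in [16]. Its other version, Step 9.1, accepts a combined step $s$ only if $f$ decreases by a fixed positive multiple of $\|s\|$. Near $x^*$, convexity bounds the decrease by $\|g_k\|\|s\|$. On a run converging to $x^*$, that version therefore ends up taking only gradient steps, and we do not consider it further.

The following standard description of the update will be used in Section 5.

**Lemma 2.1:** *$B_+^{-1}$ is the only symmetric matrix $W$ such that $Wy=s$ and $p^TWp=p^TB^{-1}p$ for all $p\perp s$.*

**Proof:** Both properties follow from
$$B_+^{-1}=\Big(I-\frac{sy^T}{s^Ty}\Big)B^{-1}\Big(I-\frac{ys^T}{s^Ty}\Big)+\frac{ss^T}{s^Ty}.$$
Two matrices with these properties differ by some $sa^T+as^T$ that annihilates $y$. Multiplying by $y^T$ gives $a^Ty=0$, and then $a=0$. □

## 3. The Proposed Potential

In this section the true Hessian is the identity. For a positive definite $B$ let
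$$K(B)=(B-I)(B+I)^{-1}.$$
Then
$$\|K(B)\|\le1,\qquad \|K(B)Bs\|\le\|(B-I)s\|,\qquad \|K(B)-K(B')\|\le2\|B-B'\|. \tag{7}$$
The last inequality follows from $K(B)=I-2(B+I)^{-1}$.

With $\lambda_i$ the eigenvalues of $B$, define
$$\Psi(B)=\sum_i\int_1^{\lambda_i}\frac{u-1}{u}\,du,\qquad \Phi(B)=\sum_i\int_1^{\lambda_i}\frac{(u-1)^3}{u(u+1)^2}\,du.$$
Up to an additive constant, $\Psi$ is the potential of [2]. Both functions are nonnegative, and both tend to infinity when an eigenvalue tends to $0$ or $\infty$.

The constants in the next lemma do not depend on $B$. This is what will allow us to prove that the matrices are bounded.

**Lemma 3.1:** *There are absolute constants $c,C,\bar\varepsilon>0$ with the following property. Let $B$ be positive definite, $\|s\|=1$ and $\|y-s\|\le\varepsilon\le\bar\varepsilon$. Put $\tau=\min\{\frac12,\|(B-I)s\|\}$ and $v=y-Bs$. Then*
$$\Psi(B_+)\le\Psi(B)-c\tau^2+C\varepsilon^2. \tag{8}$$
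*Moreover, either*
$$\Phi(B_+)\le\Phi(B)-c\tau^4, \tag{9}$$
*or*
$$\tau^2\le C\varepsilon\quad\text{and}\quad \Phi(B_+)\le\Phi(B)+C\varepsilon\big(\|K(B_+)v\|+\tau^2+\varepsilon^2\big). \tag{10}$$

**Proof:** Take $\bar\varepsilon\le1/2$. For $s^Tz>0$ let
$$M(z)=B-\frac{Bss^TB}{s^TBs}+\frac{zz^T}{s^Tz}.$$
This matrix is positive definite, and $M(z)s=z$, $M(Bs)=B$, $M(y)=B_+$. On the ball $\|z-s\|\le1/2$, the map $z\mapsto M(z)$ is Lipschitz with an absolute constant. By (7), so is $z\mapsto K(M(z))$.

**1. Derivatives.** Let $F(z)$ denote $\Psi(M(z))$ or $\Phi(M(z))$. Correspondingly, let $w(\lambda)$ be $\lambda-1$ or $(\lambda-1)^3/(\lambda+1)^2$, and let $P$ be $I$ or $K(M)$, where $M=M(z)$. Both functions $w$ are increasing.

Put $e=z-s=(M-I)s$ and $a=s^Tz$. Then $w(M)s=P^2e$. Differentiating the trace function gives
$$DF(z)[h]=\frac{2\,h^Tw(M)s}{a}-\frac{(z^Tw(M)s)(h^Ts)}{a^2}. \tag{11}$$
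If $\|e\|\le1/2$, then $1/2\le a\le3/2$, so
$$|DF(z)[h]|\le C\|e\|\|h\|. \tag{12}$$
For $\Phi$, we have $\|K(M)z\|\le\|e\|$ by (7). On the same ball this gives the sharper bound
$$|DF(z)[h]|\le4\|K(M)e\|\,\big(\|K(M)h\|+\|e\|\|h\|\big). \tag{13}$$

Now let $z$ be any vector with $s^Tz>0$. Give each eigenvalue $\lambda_i$ of $M$ the probability $\lambda_is_i^2/a$, where $s_i$ are the coordinates of $s$ in an orthonormal eigenbasis. Then (11) reads
$$DF(z)[e]=2\,\mathbb E[(1-1/\lambda)w]-\mathbb E[w]\,\mathbb E[1-1/\lambda].$$
The functions $w$ and $1-1/\lambda$ are increasing, so their covariance is nonnegative. Therefore
$$DF(z)[e]\ge\mathbb E[(1-1/\lambda)w]=\|Pe\|^2/a. \tag{14}$$

**2. Comparison with the error-free update $M(s)$.** By (12),
$$F(y)-F(s)\le C\varepsilon^2. \tag{15}$$

Next let $z=s+e$ with $\|e\|\le1/2$, and put $q=\|K(M(z))e\|$. Since $e=K(M)(M+I)s$,
$$\|e\|^2=(K(M)e)^T(2s+e)\le3q. \tag{16}$$
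Along $z_t=s+te$, $0<t\le1$, inequality (14) gives
$$\frac{d}{dt}F(z_t)\ge\frac23\,t\,\|P_te\|^2,$$
where $P_t$ is $P$ evaluated at $z_t$. For $\Psi$, integration yields $F(z)-F(s)\ge\|e\|^2/3$. For $\Phi$, (16) gives
$$\|P_te\|\ge q-C(1-t)\|e\|^2\ge q/2$$
on an interval of absolute length ending at $t=1$. Thus
$$\Phi(M(z))-\Phi(M(s))\ge cq^2\ge c\|e\|^4/9. \tag{17}$$

By (14), $F$ is nondecreasing on the whole segment from $s$ to $Bs$. Apply the lower bounds just proved at the point of this segment at distance $\tau$ from $s$. Together with (15), this proves (8). It also proves (9) when $\tau=1/2$ and $\bar\varepsilon$ is small.

**3. The case $\tau<1/2$.** Let $e=(B-I)s$ and $q=\|K(B)e\|$. By (15) and (17), inequality (9) holds if $q\ge C'\varepsilon$, where $C'$ is a large absolute constant.

Suppose that $q<C'\varepsilon$. Then $\tau^2\le3C'\varepsilon$ by (16). Consider the segment $z_t=Bs+tv$, $0\le t\le1$. It lies in the ball of radius $1/2$ about $s$, because
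$$e_t:=z_t-s=(1-t)e+t(y-s).$$
Both $\|e_t\|$ and $\|v\|$ are at most $\tau+\varepsilon$. Hence
$$\|K(M(z_t))e_t\|\le q+\varepsilon+C(\tau+\varepsilon)^2\le C\varepsilon,$$
$$\|K(M(z_t))v\|\le\|K(B_+)v\|+C(\tau+\varepsilon)^2.$$
Integrating (13) with $h=v$ gives (10). □

## 4. Superlinear Convergence

An affine change of variables makes $x^*=0$ and $A=I$. It preserves (4), both step rules and, by concavity of $\omega$, assumption (AS2). In these coordinates put
$$R_k=\sqrt{2(f_k-f(0))},\qquad \omega_k=\omega(R_k),\qquad \tau_k=\min\Big\{\frac12,\frac{\|(B_k-I)s_k\|}{\|s_k\|}\Big\}.$$
Near the minimizer, $R_k$, $\|x_k\|$ and $\|g_k\|$ are comparable. The Dennis–Moré condition is $\tau_k\to0$.

We first prove a result for general steps. They need to resemble quasi-Newton steps only when $\tau_k$ is small.

**(AS3)** There are $\bar\tau\in(0,\frac12)$, $C_0>0$ and a nonincreasing sequence $\zeta_k\ge0$ with $\sum\zeta_k^3<\infty$ such that the following holds. For every large $k$ with $\tau_k\le\bar\tau$, some number $\beta_k$ satisfies
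$$|\beta_k-1|\le C_0(\tau_k+\omega_k),\qquad \|g_k+\beta_kB_ks_k\|\le\zeta_k^2\|s_k\|.$$

**Theorem 4.1:** *Let (AS1)–(AS3) and (2) hold. Suppose that $x_k\to x^*$, that $f_k$ is nonincreasing, and that positive definite matrices $B_k$ are updated by (4) with $s_k^Ty_k>0$. Then $B_k$ and $B_k^{-1}$ are bounded, $\tau_k\to0$, and the convergence is Q-superlinear.*

**Proof:** Constants may now depend on $f$ and on the run. By (AS2) and monotonicity of $f_k$, there is $C_1\ge1$ such that, for large $k$,
$$\|y_k-s_k\|\le\varepsilon_k\|s_k\|,\qquad \varepsilon_k:=C_1\omega_k+\zeta_k.$$
The sequence $\varepsilon_k$ is nonincreasing and tends to zero. Update (4) is unchanged by a common scaling of $s$ and $y$, so Lemma 3.1 applies.

Call $k$ *regular* if $\tau_k\le\bar\tau$. Decrease $\bar\tau$ and discard finitely many indices so that, at regular indices, $|\beta_k-1|\le1/2$ and $\|g_k\|\ge\|s_k\|/8$.

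**1. The update is driven by the next gradient.** Put $v_k=y_k-B_ks_k$, so that $\|v_k\|\le(\tau_k+\varepsilon_k)\|s_k\|$ at regular indices. At these indices (AS3) gives
$$\|g_{k+1}-v_k-(1-\beta_k)B_ks_k\|\le\varepsilon_k^2\|s_k\|. \tag{18}$$
Consequently,
$$\|g_{k+1}\|\le C(\tau_k+\varepsilon_k)\|s_k\|\le 8C(\tau_k+\varepsilon_k)\|g_k\|. \tag{19}$$

At every index,
$$\|K(B_k)g_k\|\le C(\tau_k+\varepsilon_k)\|g_k\|. \tag{20}$$
For regular $k$ this follows from (AS3) and (7). For other $k$ it follows from $\tau_k>\bar\tau$ and $\|K(B_k)\|\le1$.

Since $y_k=B_{k+1}s_k$, (7) also gives
$$\|K(B_{k+1})B_ks_k\|\le\varepsilon_k\|s_k\|+\|v_k\|.$$
Apply $K(B_{k+1})$ to the vector in (18). Using this bound, (19), and (20) at index $k+1$, we obtain for regular $k$
$$\|K(B_{k+1})v_k\|\le C(\tau_k^2+\tau_{k+1}^2+\varepsilon_k^2)\|s_k\|. \tag{21}$$

**2. The sum $\sum\varepsilon_k^3$ is finite.** Let $S_N=\sum_{k\le N}\varepsilon_k^3$. Multiply (8) by the nonincreasing weights $\varepsilon_k$, and separately by $\varepsilon_{k-1}$. Summation by parts and $\Psi\ge0$ give
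$$\sum_{k\le N}\varepsilon_k(\tau_k^2+\tau_{k+1}^2)\le C_2(1+S_N), \tag{22}$$
with $C_2$ independent of $N$. Divide the indices into three classes.

(i) The indices with $\tau_k^2\ge2C_2\varepsilon_k^2$ contribute at most $(1+S_N)/2$ to $S_N$, by (22).

(ii) The other indices with $\zeta_k\ge\omega_k$ contribute a bounded amount, because $\sum\zeta_k^3<\infty$.

(iii) The remaining indices satisfy $\tau_k+\varepsilon_k\le C\omega_k$. All but finitely many are regular, and (19) then gives $R_{k+1}\le C\omega_kR_k$. If $R_k\in(r_{j+1},r_j]$ and $j$ is large, such a step lowers $\ln R_k$ by at least $j/2$. Since $R_k$ is nonincreasing, this interval contains $R_k$ for at most $1+2L_j/j$ indices of the class. Apart from finitely many terms, the class contributes at most
$$C\sum_j8^{-j}(1+2L_j/j),$$
which is finite by (3).

Thus $S_N\le S_N/2+C$, and $S_N$ is bounded.

**3. The potential $\Phi$ is bounded.** At each index, (9) or (10) holds. If (10) holds and $k$ is large, then $\tau_k^2\le C\varepsilon_k$ makes $k$ regular. By (21),
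$$\Phi(B_{k+1})\le\Phi(B_k)+C\varepsilon_k(\tau_k^2+\tau_{k+1}^2+\varepsilon_k^2).$$
These increments have a finite sum by part 2 and (22). Hence $\Phi(B_k)$ is bounded, and so are $B_k$ and $B_k^{-1}$.

Since $\Phi\ge0$, the sum of $\tau_k^4$ over the indices satisfying (9) is finite. At all other indices $\tau_k^2\le C\varepsilon_k$. Therefore $\tau_k\to0$. Every large index is now regular, and (19) gives Q-superlinear convergence. □

We apply this theorem first to the BFGS method.

**Theorem 4.2:** *Let (AS1), (AS2) and (2) hold. If a run of Algorithm 1, with Rule U or Rule E, converges to $x^*$, then it converges Q-superlinearly. Moreover, $B_k$ and $B_k^{-1}$ are bounded and the Dennis–Moré condition holds.*

**Proof:** We verify (AS3) with $\beta_k=1/\alpha_k$ and $\zeta_k=0$. Under Rule E, the equation $g_{k+1}^Ts_k=0$ gives, for $\tau_k<1/2$,
$$\beta_k=\frac{s_k^Ty_k}{s_k^TB_ks_k}=1+O(\tau_k+\omega_k).$$

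For Rule U, let $d$ be a descent direction at $x$, and suppose that $\|\nabla^2f-I\|\le\nu$ on $[x,x+d]$. Put $\mu=\|d\|^2/(-g(x)^Td)$. By Taylor's formula, the unit step satisfies (5) whenever
$$(1+\nu)\mu\le2(1-\rho),\qquad (1-\nu)\mu\ge1-\sigma. \tag{23}$$
Near the minimizer, this holds as soon as $\|d+g(x)\|/\|g(x)\|$ is small enough. If $\tau_k<1/2$, then $\|d_k+g_k\|=\tau_k\|d_k\|\le2\tau_k\|g_k\|$. So $\alpha_k=1$ for all large $k$ with $\tau_k\le\bar\tau$, provided that $\bar\tau$ is small. □

For the combined method, the angle test must not exclude the Newton direction. This is the purpose of the condition on $\delta$ below.

**Theorem 4.3:** *Let (AS1), (AS2) and (2) hold, and let $\kappa$ be the condition number of $A$ in the original coordinates. If $\vartheta\delta<2\sqrt\kappa/(1+\kappa)$, then the conclusions of Theorem 4.2 hold for every run of Algorithm 2 that converges to $x^*$.*

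**Proof:** Angles are measured in the original coordinates. We first show that $j=0$ in (6) when $\tau_k$ is small. The index $k$ is omitted.

The vector $-g$ is a positive multiple of $(I+\gamma B)^{-1}Bs$. Give the eigenvalues $\lambda_i$ of $B$ the probabilities $s_i^2/\|s\|^2$. Let $X$ and $Y$ be the functions $\lambda$ and $\lambda/(1+\gamma\lambda)$, each scaled to have mean one. Since $X/Y$ increases, $X-Y$ changes sign at most once, from negative to positive. It has mean zero, and $X+Y$ increases. Hence $\mathbb E[X^2-Y^2]\ge0$, which says that
$$\cos\angle(s,-g)\ge\cos\angle(s,Bs).$$
If $\tau<1/2$, then $\|(B-A)s\|\le C\tau\|s\|$. The Kantorovich inequality therefore gives
$$\cos\angle(s,-g)\ge\frac{2\sqrt\kappa}{1+\kappa}-C\tau. \tag{24}$$

Multiplying $\gamma$ by $\vartheta$ increases $g^T(B^{-1}+\gamma I)g$ by at most the factor $\vartheta$, and does not decrease $\|(B^{-1}+\gamma I)g\|$. If $j\ge1$, minimality of $j$ thus implies $\cos\angle(s,-g)<\vartheta\delta$. For small $\tau$ this contradicts (24).

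Next, (5) and the angle test give $\|s_k\|\ge c\|g_k\|$ and $f_k-f_{k+1}\ge c\|g_k\|^2$ for large $k$. So $f_k-f(x^*)$ decreases geometrically. By (8), $\|B_k\|=O(k)$. Hence there is $\theta<1$ such that, whenever $j=0$,
$$\|g_k+B_kd_k\|\le\gamma(1+\|B_k\|)\|g_k\|\le C\theta^k\|g_k\|.$$

Return to the coordinates with $A=I$. For small $\tau_k$ and large $k$ we obtain $\|d_k+g_k\|\le C(\tau_k+\theta^k)\|g_k\|$. The unit step is accepted by (23). Thus (AS3) holds with $\beta_k=1$ and $\zeta_k^2=C\theta^k$, and Theorem 4.1 applies. □

## 5. Failure of Superlinear Convergence

The next theorem shows that (2) cannot be weakened. The examples are arbitrarily close to a quadratic, and the initial matrix is the exact Hessian at the minimizer.

**Theorem 5.1:** *Let $\omega$ be a modulus for which (2) fails, and let $\nu\in(0,1)$. Consider either of the following cases.*

*(U) Rule U is used, $n\ge2$, and $\theta\in(0,\sigma)$ is given.*

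*(E) Rule E is used, $n\ge3$, and $\theta=1$.*

*There is $f\in C^2(\mathbb R^n)$, with minimizer $0$ and $\nabla^2f(0)=I$, such that for all $x,\bar x$,*
$$\|\nabla^2f(x)-I\|\le\nu,\qquad \|\nabla^2f(x)-\nabla^2f(\bar x)\|\le\omega(\|x-\bar x\|). \tag{25}$$
*There is also $x_0$ with $\|x_0\|\le\nu$ for which Algorithm 1 with $B_0=I$ converges to $0$ and*
$$\limsup_k\frac{\|x_{k+1}\|}{\|x_k\|}=\theta,\qquad \sup_k\|B_k\|=\sup_k\|B_k^{-1}\|=\infty.$$
*In case (U), every step length equals one.*

We first construct the gradients and matrices, with $n=2$ in case (U) and $n=3$ in case (E). In higher dimensions we extend the gradients by zero and the matrices by the identity.

A *state* is a pair $(B,g)$ with $B$ positive definite and $g\ne0$. A *move* chooses a step length $\alpha>0$ and a new gradient $g'\ne0$. We require $\alpha=1$ in case (U), and $g'^TB^{-1}g=0$ in case (E). Put
$$s=-\alpha B^{-1}g,\qquad y=g'-g,\qquad m=y-s.$$
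We also require $s^Ty>0$. The new state is $(B_+,g')$. Moves are invariant under orthogonal transformations and under multiplication of all gradients by one nonzero number.

A move is *free* if $m=0$. This is the move that the algorithm makes on a quadratic with Hessian $I$.

Fix a small $\varrho>0$ with $\varrho\,\omega(1)\le1/16$, and consider only gradients of norm at most one. A free move is *admissible* if $\|g'\|<\|g\|$. Any other move is admissible if
$$\|g'\|+\|m\|\le\varrho\,\omega(\|g\|)\,\|g\|. \tag{26}$$

A state is *clean with value $\lambda$* if $B$ is the identity on a hyperplane containing $g$, and has eigenvalue $\lambda$ on the normal to that hyperplane. The main lemma changes this value by order $\varepsilon^3$, using errors of size $\varepsilon$.

**Lemma 5.2:** *Let $J\subset(0,\infty)$ be a compact interval. There are $\varepsilon_J,C_J>0$ such that the following holds for $0<\varepsilon\le\varepsilon_J$ and either choice of sign. From a clean state with value $\lambda\in J$, at most four moves lead to a clean state with value $\lambda'$, where*
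$$\varepsilon^3/2\le\pm(\lambda'-\lambda)\le3\varepsilon^3.$$
*Each of these moves satisfies $\|g'\|\ge\varepsilon\|g\|/2$ and $\|g'\|+\|m\|\le C_J\varepsilon\|g\|$.*

**Proof:** Let $D=\operatorname{diag}(1,\dots,1,\varepsilon)$. We use states of the form
$$B=\operatorname{diag}(1,\dots,1,\lambda)+\varepsilon DND,\qquad g=Dp,\qquad p=(u,\varphi),$$
where $N$ is symmetric, $u\in\mathbb R^{n-1}$ is a unit vector and $\varphi\in\mathbb R$. Initially $N=0$ and $p=e_1$.

The moves have the form $\alpha=1+\varepsilon a$ and $g'=\varepsilon tDp'$, where $p'=(u',\varphi')$ and $\|u'\|=1$. After each move we divide the gradient by $\varepsilon t$. Put
$$\gamma=g^TB^{-1}g=1+O(\varepsilon),\qquad \mu=(Dp')^TB^{-1}g=u^Tu'+O(\varepsilon).$$
Then $s^Ty=\alpha(\gamma-\varepsilon t\mu)>0$, and (4) becomes
$$N'-N=\frac{(\alpha t\mu/\gamma-a)\,pp^T-t(pp'^T+p'p^T)+\varepsilon t^2p'p'^T}{\alpha(\gamma-\varepsilon t\mu)}.$$
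This expression is smooth in all its variables near $\varepsilon=0$. At $\varepsilon=0$ it does not depend on $\lambda$, and equals
$$N'-N=(t\,u^Tu'-a)\,pp^T-t(pp'^T+p'p^T). \tag{27}$$
We need the final $\varphi$ to vanish and the final $N$ to be a nonzero multiple of $e_ne_n^T$.

**Case (U).** Use three moves with $a=0$, $u=u'=1$ and successive last coordinates $\varphi=0,\,1,\,\varphi_2,\,0$. Summing (27) gives
$$N_{11}=-(t_0+t_1+t_2),\qquad N_{12}=-(t_0+t_1\varphi_2),\qquad N_{22}=t_1(1-2\varphi_2)+t_2\varphi_2^2.$$
For $(t_0,t_1,t_2)=\pm(1,1,-2)$ and $\varphi_2=-1$, we get $N=\pm e_2e_2^T$. At this point the Jacobian of $(N_{11},N_{12})$ with respect to $(t_2,\varphi_2)$ is nonsingular.

**Case (E).** The line search constraint is $\mu=0$. At $\varepsilon=0$ it says $u'\perp u$. By the implicit function theorem, it determines the unit vector $u'\in\mathbb R^2$ smoothly near either solution. Use four moves, choosing the branches and the last coordinates so that at $\varepsilon=0$
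$$p_0=e_1,\quad p_1=e_2+e_3,\quad p_2=e_1+e_3,\quad p_3=e_2,\quad p_4=e_1.$$
Take $a_1=a_2=0$. Summing (27) gives
$$N_{11}=-a_0,\qquad N_{22}=-a_3,\qquad N_{12}=-(t_0+t_1+t_2+t_3),$$
$$N_{13}=-(t_0+t_1),\qquad N_{23}=-(t_1+t_2),\qquad N_{33}=-2t_1.$$
For $a_0=a_3=0$ and $(t_0,\dots,t_3)=\pm(1,-1,1,-1)$, we get $N=\pm2e_3e_3^T$. The Jacobian of the first five entries with respect to $(a_0,a_3,t_0,t_2,t_3)$ is nonsingular.

In both cases, the implicit function theorem adjusts the indicated parameters so that all entries except $N_{nn}$ vanish exactly for small $\varepsilon$, uniformly in $\lambda\in J$. The final state is then clean with value $\lambda+\varepsilon^3N_{nn}$. Each $|t_i|$ is close to $1$ or $2$, and $m=g'-g+\alpha B^{-1}g=O(\varepsilon)$. This gives the stated bounds. □

We call these moves a *cycle*. The next lemma supplies a *jump*, which reduces the gradient by a prescribed large factor, and a *slow step*, which exposes the error stored in the matrix.

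**Lemma 5.3:** *Let $(B,g)$ be clean with value $\lambda$.*

*(a) For every $0<\xi\le(\varrho\,\omega(\|g\|))^2/18$, two admissible moves lead to a clean state with value $\lambda$ and gradient norm $\xi\|g\|$.*

*(b) If $\lambda>1$, finitely many admissible moves lead to a clean state and include a free move whose ratio $\|g'\|/\|g\|$ is as close as desired to $1-1/\lambda$ in case (U), or to $(\lambda-1)/(\lambda+1)$ in case (E).*

**Proof:** For the calculations we rescale and rotate so that $g=e_1$ and $B=\operatorname{diag}(1,\dots,1,\lambda)$.

**(a)** In case (U), take $g'=te_1$. Then $m=te_1$, and the first diagonal entry of the matrix becomes $1-t$. A free move restores this entry to $1$ and gives the gradient $-t^2e_1/(1-t)$.

In case (E), take $s=-(1+t^2)e_1$ and $g'=te_2$. Then $m=t^2e_1+te_2$. By Lemma 2.1, the new inverse matrix on the plane $\operatorname{span}(e_1,e_2)$ is
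$$W=\begin{pmatrix}1+2t^2&t\\ t&1\end{pmatrix},$$
and the third eigenvalue is unchanged. Now make a free move. Its direction is parallel to $(t,1)$. The unit normal $p=(1,-t)/\sqrt{1+t^2}$ satisfies $p^TWp=1$. By Lemma 2.1, the matrix becomes the identity on the plane. The new gradient lies in the plane and has norm $t^2/\sqrt{1+t^2}$.

In both cases, (26) holds when $0<t\le\varrho\,\omega(\|g\|)/3$, where $\|g\|$ is the norm before rescaling. Varying $t$ gives every stated value of $\xi$.

The construction for (E) uses only that $e_1$ is an eigenvector of $B$ and that $Be_2=e_2$. From any such state it ends in a clean state.

**(b)** In case (U), let $b>0$ be small and put
$$W=\begin{pmatrix}1&b\\ b&1/\lambda\end{pmatrix},\qquad g'=bW^{-1}e_2.$$
Here $m=g'=O(b)$, so the move is admissible. Since $W(g'-e_1)=-e_1$, Lemma 2.1 shows that the new inverse matrix is $W$.

The next move is free and has step $-be_2$. By Lemma 2.1 it produces the matrix $I$, so the resulting state is clean. Its gradient is $b(W^{-1}-I)e_2$. As $b\to0$, the ratio of gradient norms in this move tends to $1-1/\lambda$. For later use, the quantity $\|s\|^2/(-g^Ts)$ for this move tends to $1/\lambda$.

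In case (E), take $\alpha=1$ and $g'=b(0,1,\sqrt\lambda)$. Again $m=g'$, and the new matrix tends to $B$ as $b\to0$. Make a free move, with step $s_1$. Its ratio of gradient norms is the sine of the angle between the step and the anti-gradient. The cosine tends to $2\sqrt\lambda/(1+\lambda)$, so the ratio tends to $(\lambda-1)/(\lambda+1)$.

It remains to reach a clean state. The matrix now fixes $s_1$, and the gradient lies in the invariant plane $s_1^\perp$. If the gradient is not an eigenvector, make one more free move, with step $s_2\perp s_1$. The matrix then fixes both $s_1$ and $s_2$. The new gradient is nonzero and orthogonal to both, so it is an eigenvector. In either situation the gradient is an eigenvector orthogonal to the fixed vector $s_1$, and the construction in (a) applies. □

The failure of (2) is used only in the following lemma.

**Lemma 5.4:** *Suppose that (2) fails. From any clean state, finitely many admissible cycles and jumps lead to a clean state whose value is as close as desired to any given $\lambda^*>0$.*

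**Proof:** Choose $J$ containing the present value and $\lambda^*$ in its interior. Put $\varepsilon_j=\varrho\,2^{-j-1}/C_J$, and consider only large $j$. A cycle with parameter $\varepsilon_j$ is admissible while the gradient norms lie in $(r_{j+1},r_j]$. It lowers $\ln\|g\|$ by at most $4\ln(2/\varepsilon_j)\le4j$.

Let $n_j=\lceil L_j/(4j)\rceil-2$, and skip the indices with $n_j\le0$. Suppose that the present gradient norm is at least $r_j$. Since $e^{-2j}\le\varrho^24^{-j}/18$ for large $j$, a jump takes it to $e^{-2j}r_j$. Now perform $n_j$ cycles directed towards $\lambda^*$. The norm stays above $r_{j+1}$, because $2j+4jn_j<L_j$. We can therefore continue with the next index.

Since (3) fails, $\sum_j\max\{n_j,0\}\,\varepsilon_j^3=\infty$. Starting from a sufficiently large $j$ makes every individual change smaller than the desired tolerance. Hence the value comes within that tolerance of $\lambda^*$ after finitely many cycles, and we stop. □

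**Proof of Theorem 5.1:**

**1. The gradients.** Start from $(I,g_0)$ with $\|g_0\|=\nu/2$. For $\ell=2,3,\dots$, do the following.

- Use Lemma 5.4 to bring the value above $\ell$, and then below $1/\ell$.
- Bring the value close to $1/(1-\theta)$ in case (U), or above $\ell$ in case (E).
- Apply Lemma 5.3(b).

Choose the tolerances so that the ratios of the slow steps tend to $\theta$. We obtain an infinite sequence of admissible moves. The norms $\|g_k\|$ decrease to zero, and both $B_k$ and $B_k^{-1}$ are unbounded.

By (26), the ratios of the non-free moves tend to zero. In case (U), the same is true of the second moves of the jumps. Hence, in both cases,
$$\limsup_k\|g_{k+1}\|/\|g_k\|=\theta.$$

**2. The function.** Fix a smooth function $\chi$ that equals $0$ on $[0,\frac14]$ and $1$ on $[\frac12,\infty)$. Define
$$x_k=g_k+\sum_{i\ge k}m_i,\qquad f(x)=\frac12\|x\|^2-\sum_{i\ge0}\chi\Big(\frac{\|x\|}{\|g_i\|}\Big)m_i^Tx. \tag{28}$$
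Then $x_{k+1}-x_k=s_k$. Each non-free move divides the gradient norm by at least $16$, so
$$\|x_k-g_k\|\le2\varrho\,\omega(\|g_k\|)\|g_k\|\le\|g_k\|/8. \tag{29}$$

The Hessian of the $i$th term of the series in $f$ is supported in the annulus $\|g_i\|/4\le\|x\|\le\|g_i\|/2$. The annuli belonging to nonzero terms are disjoint. By (26), this Hessian has norm at most $C\varrho\,\omega(\|g_i\|)$ and Lipschitz constant at most $C\varrho\,\omega(\|g_i\|)/\|g_i\|$. By concavity of $\omega$, its variation over a distance $d$ is at most
$$C\varrho\,\omega(\|g_i\|)\min\{1,d/\|g_i\|\}\le C\varrho\,\omega(d).$$
The series of gradients and of Hessians converge uniformly. Therefore $f\in C^2$, $\nabla f(0)=0$ and $\nabla^2f(0)=I$. Any two points lie in at most two of the annuli, so (25) holds if $\varrho$ was chosen small enough.

By (29), near $x_k$ the cutoff equals one for every $i\ge k$. It equals zero for every $i<k$ with $m_i\ne0$. Thus
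$$\nabla f(x_k)=x_k-\sum_{i\ge k}m_i=g_k.$$

**3. The line searches.** In case (E), $f$ is strictly convex and $g_{k+1}^Ts_k=0$. Each step is therefore the exact line minimizer.

In case (U) we check (23), with $\mu_k=\|s_k\|^2/(-g_k^Ts_k)$. At all moves other than the slow steps,
$$\|s_k+g_k\|=\|g_{k+1}-m_k\|\le\varrho\,\omega(1)\|g_k\|,$$
so $\mu_k=1+O(\varrho)$. At the slow steps, our tolerances can be chosen so that $\mu_k\in[1-\theta',1]$ for a fixed $\theta'\in(\theta,\sigma)$. Also $\|\nabla^2f-I\|=O(\varrho)$. For small $\varrho$, every unit step therefore satisfies (5), and Rule U accepts it.

The constructed sequence is thus the run of Algorithm 1 on $f$. Finally, (29) gives $\|x_0\|\le\nu$ and $\|x_k\|/\|g_k\|\to1$. □

The construction also has a consequence for infinitely differentiable functions.

**Corollary 5.5:** *Consider Rule U with $n\ge2$ or Rule E with $n\ge3$. For every $\nu\in(0,1)$ and $\Lambda>0$, there is $f\in C^\infty(\mathbb R^n)$ with $\|\nabla^2f-I\|\le\nu$ on which some run of Algorithm 1 with $B_0=I$ produces a matrix of condition number greater than $\Lambda$.*

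**Proof:** In the example above, choose $N$ such that $(B_N,g_N)$ is clean with value greater than $\Lambda$. Replace the cutoffs in (28) by $1$ for all $i\ge N$. The resulting function is $C^\infty$ and satisfies the same Hessian bound. It has the same gradients at $x_0,\dots,x_N$, so the first $N$ steps are unchanged. □

## 7. Conclusion

We have shown that condition (2) guarantees Q-superlinear convergence and bounded matrices for every BFGS run that converges to a nondegenerate minimizer, under either of the two step rules considered. It cannot be weakened for the Wolfe–Powell rule when $n\ge2$, or for the exact rule when $n\ge3$. Unlike the Newton method, BFGS therefore needs more than a continuous Hessian, although a modulus $(\ln 1/r)^{-a}$ with $a>1/3$ is enough.

The sufficient condition also applies to Algorithm 2 when $\vartheta\delta<2\sqrt\kappa/(1+\kappa)$. We have not proved necessity for that algorithm, or for exact line searches in dimension two.
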